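# Critical dimensions and sample sizes for the (p+1)-subset minimum volume ellipsoid

Claude

*Autonomous unpublished manuscript*

The Minimum Volume Ellipsoid (MVE) is commonly approximated by a search over $(p+1)$-subsets of the data. We determine when the result has the statistical properties of the exact estimator. In fixed dimension $p$, for smooth densities with a unique nondegenerate MVE, we obtain the limit distribution of the algorithm for a growing number of subsets. Even exhaustive search is asymptotically equivalent to the exact MVE only if $p\le4$. Location adjustment by the Minimum Volume Ball raises this *critical dimension* to 6. Above the critical dimension, the rate is slower than $n^{1/3}$ and the limit is the nearest point of a Poisson process. In growing dimension, robustness is also lost. For normal samples of size $n\ge p^3$, the exact MVE has bounded bias under $p+1$ outliers. Exhaustive search has bounded bias if and only if $n^{4/p}/p$ stays away from zero, and for polynomial $n$ its bias is exponential in $p$. Location adjustment does not move this threshold for the shape estimate.

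*Keywords:* cube root asymptotics, elemental subsets, location adjustment, maximum bias, minimum volume ellipsoid, Poisson approximation

## 1. Introduction

Consider a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ with $p\ge2$. We write a shape matrix of determinant one as $S=e^A$, where $A$ is symmetric with trace zero. For $\theta=(\mu,A)$ put

$$E(\theta,r)=\{x:(x-\mu)^te^{-A}(x-\mu)\le r\},\qquad r_n(\theta)=\min\{r:\#\{i:x_i\in E(\theta,r)\}\ge h\}.\tag{1.1}$$

The Minimum Volume Ellipsoid estimator (Rousseeuw 1985) is a minimizer $\hat\theta_{\rm MVE}$ of $r_n$. It is affine equivariant, attains a 50% breakdown point (Lopuhaä and Rousseeuw 1991), and converges at rate $n^{1/3}$ (Davies 1992).

The classical algorithm (Rousseeuw and Leroy 1987, Rousseeuw and van Zomeren 1990) evaluates $r_n$ only at the means and shapes of subsets of $p+1$ observations. Croux, Haesbroeck and Rousseeuw (2002) added *location adjustment*, which keeps the shape of a subset and recomputes its center by the Minimum Volume Ball (MVB) or by the $L_1$ estimator. In simulations with $p=2$ and $p=3$, the MVB lowered the objective function but brought little statistical gain. This raises a more basic question. What is lost by restricting the search to $(p+1)$-subsets, and how much of it can an adjustment recover?

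The algorithm comes from regression, where an elemental subset has as many points as there are parameters. Here the subsets have $p+1$ points, while the numbers of free parameters in $\theta$ and in $A$ are

$$D=\frac{p(p+3)}2-1\qquad\text{and}\qquad D^*=\frac{p(p+1)}2-1.\tag{1.2}$$

We show that this mismatch has two consequences which persist even when all subsets are examined.

The first concerns precision. For smooth densities with a unique nondegenerate MVE, a search over $N$ subsets reproduces the exact estimator asymptotically if and only if $N/n^{D/3}\to\infty$. With MVB adjustment in every step, $D$ is replaced by $D^*$. There are fewer than $n^{p+1}$ subsets, and this yields the critical dimensions 4 and 6.

The second concerns robustness. Exhaustive search keeps a high breakdown point, since one clean subset suffices to bound the objective function. But at the normal model with large $p$ and $n\ge p^3$, only $p+1$ outliers can take over the algorithm, unless $n$ exceeds a threshold of size $p^{(1/4+o(1))p}$. The exact MVE withstands them already for $n=p^3$.

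For regression, Rousseeuw and Bassett (1991) studied the robustness of the subset algorithm. Hawkins and Olive (2002) showed that a fixed number of elemental starts is inconsistent, and bounded the error of the best of many elemental fits. For the MVE, the weakness of random subset search in higher dimensions is known from experiments, and has led to other search methods (Woodruff and Rocke 1993, Hawkins 1993). Gao et al. (2025) give a different approximation algorithm, with guarantees relative to well conditioned ellipsoids. We know of no earlier limit distribution for the $(p+1)$-subset estimator, and of no earlier account of either threshold. Our fixed-dimensional proofs combine the methods of Kim and Pollard (1990) with Poisson approximation for rare configurations of sample points, which goes back to Silverman and Brown (1978).

Section 2 defines the algorithms, and Section 3 gives their limit distributions. The MVB and $L_1$ adjustments are compared at elliptical models in Section 4. Section 5 treats growing dimension and Section 6 concludes. The Appendix contains the proofs.

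## 2. The (p+1)-subset algorithm and its adjustments

For a $(p+1)$-subset $J$ of indices, compute

$$\mu_J=\frac1{p+1}\sum_{i\in J}x_i,\qquad C_J=\frac1p\sum_{i\in J}(x_i-\mu_J)(x_i-\mu_J)^t,\qquad e^{A_J}=|C_J|^{-1/p}C_J,$$

and put $\theta_J=(\mu_J,A_J)$. Subsets with singular $C_J$ are skipped. Let $\mathcal J$ consist of $N$ distinct subsets, drawn uniformly at random and independently of the data. Exhaustive search is the case $N=\binom n{p+1}$. We consider the following estimators.

1. The *plain* estimator minimizes $r_n$ over the search set $\{\theta_J:J\in\mathcal J\}$.
2. The *MVB-adjusted* estimator minimizes $r_n$ over the search set $\mathbb R^p\times\{A_J:J\in\mathcal J\}$. This amounts to an exact MVB adjustment in every step.
3. The *$L_1$-adjusted* estimator minimizes $r_n(\mu_L(A_J),A_J)$ over $J\in\mathcal J$, where
$$\mu_L(A)=\operatorname*{argmin}_\mu\sum_i|e^{-A/2}(x_i-\mu)|.$$

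Either adjustment can also be applied just once, to the shape selected by the plain algorithm. Ties may be broken arbitrarily. All these estimators are affine equivariant.

## 3. Limit distributions and critical dimensions

Let $p$ be fixed, and let the observations be i.i.d. from a distribution $P$ with density $f$. Take $h=\alpha n+O(1)$ with $\frac12\le\alpha<1$, and define $r(\theta)$ by $P(E(\theta,r(\theta)))=\alpha$. We make two assumptions, neither of which requires symmetry.

**(A1)** The density is positive and continuously differentiable, and $f(x)\le C(1+|x|)^{-p-1}$.

**(A2)** The function $r(\theta)$ has a unique minimizer, at which its Hessian is positive definite.

By equivariance we take this minimizer to be $\theta=0$. Then $r(\theta)=r_0+q(\theta)+o(|\theta|^2)$ for a positive definite quadratic form $q$. Put $R=\sqrt{r_0}$ and $\rho=\partial_rP(E(0,r))|_{r=r_0}$. For $t=(m,B)$ and $|x|=R$ let

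$$\eta_t(x)=m^tx/R+x^tBx/(2R).$$

Let $W$ be the continuous centered Gaussian process with $W(0)=0$ and

$$\mathbb E\,(W(t)-W(t'))^2=\rho^{-2}\int_{|x|=R}|\eta_t-\eta_{t'}|\,f\,dS.\tag{3.1}$$

Then $n^{1/3}\hat\theta_{\rm MVE}$ converges in distribution to the minimizer of $Z=q+W$. This is the cube root limit of Davies (1992), and it also follows from Lemmas 1 and 2 below.

Denote by $w$ and $w^*$ the densities of $\theta_J$ and $A_J$. They are continuous and positive at zero (Lemma 3). The next theorem treats two cases together.

- For the plain estimator, put $k=D$. Let $\mathcal C_\lambda$ be a homogeneous Poisson process in the space of $\theta$, with intensity $\lambda w(0)$.
- For the MVB-adjusted estimator, put $k=D^*$. Let $\mathcal C_\lambda$ be the product of $\mathbb R^p$ and a homogeneous Poisson process in the space of $A$, with intensity $\lambda w^*(0)$.

In both cases $\mathcal C_\lambda$ is independent of $W$.

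**Theorem 1.** *Assume (A1), (A2) and $N\to\infty$. Let $\hat\theta$ be the plain or the MVB-adjusted estimator.*

(a) *If $N/n^{k/3}\to\infty$, then $n^{1/3}(\hat\theta-\hat\theta_{\rm MVE})\to0$ in probability.*

(b) *If $N/n^{k/3}\to\lambda\in(0,\infty)$, then $n^{1/3}\hat\theta\Rightarrow\operatorname{argmin}_{t\in\mathcal C_\lambda}Z(t)$.*

(c) *If $N/n^{k/3}\to0$, then $N^{1/k}\hat\theta\Rightarrow\operatorname{argmin}_{t\in\mathcal C_1}q(t)$.*

*The estimator is asymptotically equivalent to the exact MVE only in case* (a). *In particular, exhaustive search is asymptotically equivalent to the exact MVE if and only if $p\le4$ without adjustment, and if and only if $p\le6$ with MVB adjustment.*

The limit in (c) is explicit. For the plain estimator it has density

$$w(0)\exp\{-w(0)\operatorname{vol}(q\le1)\,q(t)^{D/2}\}.\tag{3.2}$$

For the adjusted shape, the same formula holds with $w^*$, $D^*$ and $q^*(B)=\min_mq(m,B)$.

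MVB adjustment thus divides the required number of subsets by $n^{p/3}$. Ignoring constants, this agrees with the simulations of Croux, Haesbroeck and Rousseeuw (2002). For $p=2$ and $n=30$, their $N=400$ already exceeds $n^{D/3}\approx93$. For $p=3$ and $n=40$, their $N=500$ lies far below $n^{D/3}\approx18700$ but close to $n^{D^*/3}\approx470$. It is in the second setting that they report a significant improvement for normal data.

## 4. MVB and $L_1$ adjustment at elliptical models

Suppose now that $f(x)=g(|x|^2)$ satisfies (A1), with $g$ continuously differentiable and $g'<0$. This includes the normal distribution and the Student distributions with at least one degree of freedom. Then (A2) holds, with

$$q(m,B)=\frac{2r_0|g'(r_0)|}{p\,g(r_0)}\Big(|m|^2+\frac{r_0}{2(p+2)}\operatorname{tr}B^2\Big).\tag{4.1}$$

Because $q$ has no cross term, the limit in Theorem 1(c) has location part zero after adjustment. The next result gives the finer limit.

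**Theorem 2.** *Let $f$ be elliptical as above, and let $N\to\infty$.*

(a) *Let $\tilde\mu$ be the location obtained by MVB adjustment, either in every step with $N=o(n^{D^*/3})$, or once with $N=o(n^{D/3})$. Then $n^{1/3}\tilde\mu\Rightarrow\operatorname{argmin}_mZ(m,0)$, which is the limit distribution of the MVB when the true shape is known.*

(b) *The location obtained by $L_1$ adjustment, in every step or once, equals $\mu_L(0)+o_P(n^{-1/2})$. With $L_1$ adjustment in every step, the shape error is $O_P(n^{-1/3}+N^{-1/D^*})$. If $N=o(n^{D^*/3})$, this shape has the same limit distribution as the MVB-adjusted shape.*

Part (b) accounts for the empirical finding that one final $L_1$ adjustment estimates the location as well as an adjustment in every step. Table 1 collects the rates.

**Table 1.** *Exponent $\gamma$ of the error $n^{-\gamma}$ for exhaustive search at an elliptical model*

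| $p$ | 2 to 4 | 5 | 6 | 7 | 10 | 20 |
|---|---|---|---|---|---|---|
| Plain, location and shape | 1/3 | 6/19 | 7/26 | 4/17 | 11/64 | 21/229 |
| MVB-adjusted shape | 1/3 | 1/3 | 1/3 | 8/27 | 11/54 | 21/209 |
| MVB-adjusted location | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| $L_1$-adjusted location | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

## 5. Bias in high dimension

We now let $p$ grow. Take a sample from $N(0,I_p)$, put $h=\lfloor(n+p+1)/2\rfloor$, and use exhaustive search. Some observations are then replaced by arbitrary points, which may depend on the sample. Location bias is measured by $|\mu|$. Shape bias is measured by the *axis ratio*, the longest axis of the estimated ellipsoid divided by its shortest. Put

$$\Delta=p\,n^{-4/p}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $p\ge C$ and $n\ge p^3$, the following hold with probability at least $1-e^{-p/2}$.*

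(a) *After any replacement of at most $2p$ observations, the location bias and axis ratio of the exact MVE are at most $C$.*

(b) *If $\Delta\ge C$, a replacement of $p+1$ observations makes both the location bias and the axis ratio of the plain estimator at least $e^{c\Delta}$. Another such replacement makes the axis ratio of the MVB-adjusted estimator at least $e^{c\Delta}$.*

(c) *If $n\ge C^p$, then after any replacement of at most $2p$ observations, the location bias and axis ratio of both estimators in* (b) *are at most $e^{C(1+\Delta)}$.*

(d) *If $n\le e^{cp}$, a replacement of $p+3$ observations gives the plain estimator with one final $L_1$ adjustment a location bias of at least $e^{cp}$.*

By (b) and (c), the worst-case bias of the plain estimator, and the axis ratio of the MVB-adjusted one, stay bounded as $p\to\infty$ exactly when $\Delta$ does. This means $n\ge(c'p)^{p/4}$ for some fixed $c'>0$. If $n$ is polynomial in $p$, then $\Delta\sim p$, so a vanishing fraction of outliers causes exponentially large bias.

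The reason is that every clean subset has a poor shape. Its ellipsoid exceeds the optimal volume by a factor of at least $e^{c\Delta}$. The outliers can form a subset of their own, which is perfectly shaped except for one very long axis, and which still has the smallest volume.

## 6. Conclusions

The $(p+1)$-subset algorithm defines an estimator with its own statistical theory. Under (A1) and (A2), exhaustive search reproduces the MVE up to dimension 4, and MVB adjustment extends this to dimension 6. At elliptical models, either adjustment protects the rate of the location estimate in every fixed dimension.

In high dimension the difficulty lies in the supply of shape matrices. At the normal model, examining all subsets does not remove it unless the sample size is superexponential in $p$, and a final $L_1$ adjustment can inherit an exponentially large bias. These conclusions concern algorithms that return the shape of a $(p+1)$-subset. They do not cover methods that refine the shape by swapping or concentration steps.

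## Appendix

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 1–4 they may depend on $p$, $f$ and $\alpha$. The empirical distribution is $P_n$.

Put $H(\theta,r)=P(E(\theta,r))$ and $G_n(\theta,r)=(P_n-P)(E(\theta,r))$. The first derivatives of $H$ are surface integrals of $f$ against smooth weights. Hence $H$ and $r(\cdot)$ are twice continuously differentiable under (A1). With $\rho(\theta)=\partial_rH(\theta,r(\theta))>0$, define

$$\nu_n(\theta;\theta_0)=-\{G_n(\theta,r(\theta_0))-G_n(\theta_0,r(\theta_0))\}/\rho(\theta_0).$$

Ellipsoids and their differences form Vapnik–Chervonenkis (VC) classes. Therefore $\sup|G_n|=O_P(n^{-1/2})$. Also, with probability tending to one, all sets $F$ in these classes satisfy the standard relative deviation bound

$$|(P_n-P)(F)|\le C\{(P(F)\log n/n)^{1/2}+\log n/n\}.\tag{A.1}$$

**Lemma 1.** (a) *For each $\delta>0$ there is $c>0$ such that $\inf_{|\theta|\ge\delta}r_n(\theta)\ge r_0+c$ with probability tending to one.*

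(b) *Uniformly for $\theta,\theta_0$ in a neighborhood $U$ of zero, with $b=r(\theta)-r(\theta_0)$,*

$$r_n(\theta)-r_n(\theta_0)=b+\nu_n(\theta;\theta_0)+O_P\big(\sqrt{\log n}\,\{n^{-3/4}+n^{-1/2}(|\theta-\theta_0|+|b|^{1/2})\}\big).$$

*Where $b=O(|\theta-\theta_0|^2)$, the remainder is thus $o_P(|\theta-\theta_0|^2+n^{-2/3})$.*

**Proof:** For bounded $r$ we have $H(\theta,r)\to0$ as $|\theta|\to\infty$, because the ellipsoid either lies in a thin slab or moves to infinity. By (A2), $H(\theta,r_0)<\alpha$ for $\theta\ne0$. Compactness gives $\sup_{|\theta|\ge\delta}H(\theta,r_0+c)<\alpha$ for some $c>0$, and (a) follows.

Almost surely no quadric contains more than $p(p+3)/2$ observations. Thus

$$H(\theta,r_n(\theta))+G_n(\theta,r_n(\theta))=\alpha+O(1/n).$$

This gives $r_n(\theta)-r(\theta)=O_P(n^{-1/2})$ uniformly on $U$. A Taylor expansion in $r$ then yields

$$r_n(\theta)=r(\theta)-G_n(\theta,r_n(\theta))/\rho(\theta)+O_P(1/n).$$

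Replacing $\rho(\theta)$ by $\rho(\theta_0)$ costs $O_P(n^{-1/2}|\theta-\theta_0|)$. Replacing $r_n(\theta)$ by $r(\theta_0)$ inside $G_n$ changes the ellipsoid by a shell of probability $O_P(n^{-1/2}+|b|)$, to which (A.1) applies. Subtracting the resulting expansion at $\theta_0$ from the one at $\theta$ proves (b). □

**Lemma 2.** *Let $\theta_n\to0$ in probability, with $\theta_n$ independent of the sample. For each $\varepsilon>0$,*

$$\sup_{\theta\in U}\{|\nu_n(\theta;\theta_n)|-\varepsilon|\theta-\theta_n|^2\}\le O_P(n^{-2/3}).$$

*Moreover $n^{2/3}\nu_n(\theta_n+n^{-1/3}t;\theta_n)\Rightarrow W(t)$ in the topology of uniform convergence on compact sets.*

**Proof:** We follow Kim and Pollard (1990). By conditioning we may take $\theta_n$ nonrandom. For $|\theta-\theta_n|\le\gamma$, the differences of indicators in $\nu_n$ are supported in a common shell of probability $O(\gamma)$. The maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorem 2.14.1) gives

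$$\mathbb E\sup_{|\theta-\theta_n|\le\gamma}\nu_n^2\le C\gamma/n.$$

Apply this with $\gamma=jn^{-1/3}$ for $j=1,2,\dots$ The supremum in the lemma then exceeds $Mn^{-2/3}$ with probability at most $\sum_{j\ge1}Cj/(\varepsilon(j-1)^2+M)^2$, which tends to zero as $M\to\infty$.

The perturbation $n^{-1/3}t$ moves the boundary in the normal direction by $n^{-1/3}(\eta_t+o(1))$. Hence the variances of the increments converge to (3.1), uniformly on compact sets. The summands are $O(n^{-1/3})$, so the Lindeberg condition holds. The central limit theorem for VC classes that change with $n$ (van der Vaart and Wellner 1996, Theorem 2.11.22) completes the proof. □

Put $\delta_n=N^{-1/k}$. Let $\Pi_n$ be the point process $\{\theta_J/\delta_n:J\in\mathcal J\}$ if $k=D$, and $\{A_J/\delta_n:J\in\mathcal J\}$ if $k=D^*$. Fix the vertices $v_1,\dots,v_{p+1}$ of a regular simplex with $\sum v_i=0$ and $\sum v_iv_i^t=pI$. Their inner products are $v_i^tv_j=p(1_{i=j}-1/(p+1))$.

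**Lemma 3.** *The densities $w$ and $w^*$ are continuous and positive at zero. If $N\to\infty$, then $\Pi_n$ converges to a homogeneous Poisson process with intensity $w(0)$ or $w^*(0)$, respectively.*

**Proof:** Each nondegenerate ordered simplex has a unique representation $x_i=\mu+se^{A/2}Ov_i$, with $s>0$ and $O$ orthogonal. Its elemental estimate is $(\mu,A)$. Polar decomposition gives

$$w(\mu,A)=\omega(A)\int_0^\infty\!\!\int\prod_{i=1}^{p+1}f(\mu+se^{A/2}Ov_i)\,s^{p^2-1}\,dO\,ds,\tag{A.2}$$

where $\omega$ is continuous and positive. Also $w^*(A)=\int w(\mu,A)\,d\mu$.

For $A$ near zero, all vertices but one have norm at least $cs$. By (A1), both the integrand in (A.2) and its integral over $\mu$ are therefore at most $Cs^{p^2-1}(1+s)^{-p(p+1)}$.

Call a simplex *$T$-bounded* if $1/T\le s\le T$ and $|\mu|\le T$. The contribution of the other simplices to $w$ and $w^*$ tends to zero as $T\to\infty$, uniformly near zero. This proves continuity, and positivity follows from $f>0$. By Markov's inequality, it also suffices to prove Poisson convergence for the $T$-bounded simplices with $T$ fixed.

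Fix a bounded finite union of boxes. Call $J$ *good* if its simplex is $T$-bounded and its point in $\Pi_n$ falls in this set. The expected number of good subsets converges to the required limit by (A.2). We claim that, given $j$ of the vertices with $1\le j\le p$,

$$\Pr(J\text{ is good}\mid x_1,\dots,x_j)\le C\delta_n^{k-c_j}.\tag{A.3}$$

Here $c_j=j(j+1)/2-1$ if $k=D$. If $k=D^*$, then $c_1=0$ and $c_j=j(j-1)/2-1$ for $j\ge2$.

First let $k=D$. In a good simplex, any $p$ vertices are uniformly linearly independent, and

$$x_i^tx_l=-|x_1|^2/p+O(\delta_n)\quad(l\ne i),\qquad|x_i|^2=|x_1|^2+O(\delta_n).$$

Let $2\le i\le p$ and fix the earlier vertices. The projection of $x_i$ on their span is confined to a ball of radius $O(\delta_n)$. The length of the remaining component is bounded away from zero and confined to an interval of length $O(\delta_n)$. Since $f$ is bounded, this has probability $O(\delta_n^i)$. The last vertex lies within $O(\delta_n)$ of minus the sum of the others, which has probability $O(\delta_n^p)$. Multiplying these bounds gives (A.3).

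For $k=D^*$, use the $p$ vectors $x_i-x_1$. Their squared lengths equal $|x_2-x_1|^2+O(\delta_n)$, and their mutual inner products equal half of this. The same argument gives a factor $O(\delta_n^{i-1})$ for each $i\ge3$, and again (A.3) follows.

The expected number of pairs in $\mathcal J$ with $j$ common indices is $O(N^2n^{-j})$. Disjoint subsets are independent. Conditionally on $\mathcal J$, apply the Chen–Stein bound (Arratia, Goldstein and Gordon 1989, Theorem 1). The expected total variation distance between the number of good subsets and a Poisson variable with the same mean is at most

$$C\Big(N^{-1}+n^{-1}+\sum_{j=1}^pn^{-j}\delta_n^{-c_j}\Big).$$

As $\delta_n^{-1}\le n^{(p+1)/k}$, this tends to zero provided that $c_j/j<k/(p+1)$ for all $j\le p$. For $k=D$,

$$\frac{c_j}j\le\frac{p+1}2-\frac1p<\frac{p+2}2-\frac2{p+1}=\frac D{p+1}.$$

For $k=D^*$, the ratio $c_j/j=(j-1)/2-1/j$ increases strictly for $j\ge2$ and reaches $D^*/(p+1)$ at $j=p+1$. Convergence of the means and the void probabilities implies convergence of the point process. □

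The subsets and the objective function are computed from the same data. The following coupling separates them.

**Lemma 4.** *Let $N\to\infty$ and $\Gamma_n=\{x:\big||x|-R\big|\le\delta_n^{1/2}\}$. Take independent samples $X$ and $X'$. Put $x_i''=x_i'$ if $x_i\in\Gamma_n$ or $x_i'\in\Gamma_n$, and $x_i''=x_i$ otherwise. Then $X''$ is an i.i.d. sample from $P$, with the same observations in $\Gamma_n$ as $X'$. On every bounded set, the processes $\Pi_n$ built from $X''$ and from $X$ (with the same $\mathcal J$) coincide with probability tending to one.*

**Proof:** Put $\gamma=P(\Gamma_n)$, which tends to zero. We have $x_i''\in\Gamma_n$ exactly when $x_i'\in\Gamma_n$, and then the two are equal. For $F$ disjoint from $\Gamma_n$,

$$\Pr(x_i''\in F)=(1-\gamma)P(F)+\gamma P(F)=P(F).$$

This proves the assertions about $X''$.

It remains to show that, with probability tending to one, no good subset of $X$ or $X''$ contains a replaced index. In (A.2), a vertex in $\Gamma_n$ confines $s$ (if $k=D$) or $\mu$ (if $k=D^*$) to a set of measure $O(\delta_n^{1/2})$. So the expected number of good subsets with such a vertex tends to zero. Given either sample, an index whose observation lies outside $\Gamma_n$ is a replaced index with probability $\gamma$. These indices contribute $O(\gamma)$ in expectation. Finally let $T\to\infty$. □

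**Proof of Theorem 1:** By Lemmas 1 and 2, near zero we have

$$c|\theta|^2-O_P(n^{-2/3})\le r_n(\theta)-r_n(0)\le C|\theta|^2+O_P(n^{-2/3}).\tag{A.4}$$

They also give $Z_n(t):=n^{2/3}\{r_n(n^{-1/3}t)-r_n(0)\}\Rightarrow Z(t)$. Almost surely $Z$ tends to infinity with $|t|$ and has a unique minimizer on any given nonempty closed set (Kim and Pollard 1990, Lemmas 2.5 and 2.6).

By Lemma 3, the search set contains a point of norm $O_P(\delta_n)$. Lemma 1(a) and (A.4) then give

$$\hat\theta=O_P(\delta_n+n^{-1/3}),\qquad\hat\theta_{\rm MVE}=O_P(n^{-1/3}).$$

Hence we may work on compact sets after rescaling.

(a) Apply Lemma 3 to a random subfamily of $\lfloor\lambda n^{k/3}\rfloor$ subsets, and let $\lambda\to\infty$. This shows that the search set, multiplied by $n^{1/3}$, meets any fixed ball with probability tending to one. By asymptotic equicontinuity, $n^{1/3}\hat\theta$ minimizes $Z_n$ up to $o_P(1)$. Therefore $n^{1/3}\hat\theta$ and $n^{1/3}\hat\theta_{\rm MVE}$ converge jointly to the same unique minimizer of $Z$.

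(b) Compute the estimator from the sample $X''$ of Lemma 4. On compact sets and for large $n$, the process $\nu_n(n^{-1/3}t;0)$ depends only on the observations in $\Gamma_n$, so it equals that of $X'$. The process $\Pi_n$ agrees with that of $X$. Thus the rescaled search set and $Z_n$ converge jointly to the independent pair $(\mathcal C_\lambda,Z)$. The constrained minimizer is almost surely unique, so the continuous mapping theorem applies.

(c) Here $\delta_nn^{1/3}\to\infty$. Thus $\delta_n^{-2}\{r_n(\delta_nt)-r_n(0)\}\to q(t)$ in probability, uniformly on compact sets. Lemma 3 and continuous mapping give the limit. Formula (3.2) is the intensity multiplied by the probability that no Poisson point has a smaller value of $q$.

In case (b), the minimizer of $Z$ almost surely lies outside the independent set $\mathcal C_\lambda$. Indeed, any given point belongs to this closed set with probability zero. In case (c) the rates differ. Passing to subsequences shows that equivalence holds only in case (a).

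For exhaustive search, $N\sim n^{p+1}/(p+1)!$, so case (a) holds exactly when $k<3(p+1)$. This means $p^2-3p-8<0$ for $k=D$, and $p^2-5p-8<0$ for $k=D^*$. These conditions are $p\le4$ and $p\le6$. □

**Proof of Theorem 2:** Since $g$ decreases strictly, the centered ball is the only ellipsoid of its volume with maximal probability. As $E(\theta,r_0)$ and $E(0,r_0)$ have equal volume,

$$H(0,r_0)-H(\theta,r_0)=\int(1_{E(0,r_0)}-1_{E(\theta,r_0)})(f-g(r_0))\,dx=R|g'(r_0)|\int_{|x|=R}\eta_\theta^2\,dS+o(|\theta|^2).$$

Dividing by $\rho=g(r_0)\int_{|x|=R}dS/(2R)$ gives (4.1) and (A2). By symmetry, $r(\mu,A)$ is even in $\mu$. Hence

$$r(\mu,A)-r(0,A)=q(\mu,0)+o(|\mu|^2)\qquad\text{as }(\mu,A)\to0.\tag{A.5}$$

(a) Take $k=D^*$ for adjustment in every step and $k=D$ for a single adjustment. Let $A^\circ$ be the shape of the point that minimizes $q$ over the corresponding search set. In the Poisson limit, the best value of $q$ is strictly below the value attained with any other shape. So the proof of Theorem 1(c) shows that the algorithm selects $A^\circ$ with probability tending to one. Moreover $A^\circ$ and $\tilde\mu$ are $O_P(\delta_n)$, by (A.4).

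Compute the estimator from $X''$. By Lemma 4, with probability tending to one its shape equals $A^\circ(X)$, which is independent of $X'$. For $|\mu|,|A^\circ|\le\delta_n^{2/3}$, the process $\nu_n((\mu,A^\circ);(0,A^\circ))$ depends only on observations in $\Gamma_n$. It can therefore be computed from $X'$, and Lemma 2 applies to it.

Lemma 1(b) is uniform in $\theta_0$, so it may be used at $\theta_0=(0,A^\circ)$. Together with (A.5), this gives

$$r_n(\mu,A^\circ)-r_n(0,A^\circ)\ge c|\mu|^2-O_P(n^{-2/3})$$

in this range of $\mu$, and

$$n^{2/3}\{r_n(n^{-1/3}m,A^\circ)-r_n(0,A^\circ)\}\Rightarrow Z(m,0).$$

The first relation gives $\tilde\mu=O_P(n^{-1/3})$, and the second gives the limit.

(b) The location statement is of the type proved by Lopuhaä (1992) and Hössjer and Croux (1995), and we recall the argument. The coordinates of the functions

$$x\mapsto e^{-A/2}(x-\mu)/|e^{-A/2}(x-\mu)|$$

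form bounded VC-subgraph classes, continuous in $L_2(P)$. Their expectation vanishes at $\mu=0$ for every $A$. Its derivative in $\mu$ is continuous and nonsingular there, because $p\ge2$ and $f$ is bounded. Their empirical mean at $\mu_L(A)$ has norm at most $1/n$, and convexity gives uniform consistency of $\mu_L(A)$ for $A$ near zero.

It follows that $\mu_L(A)=O_P(n^{-1/2})$ uniformly for $A$ near zero. Asymptotic equicontinuity then gives $\mu_L(\hat A)=\mu_L(0)+o_P(n^{-1/2})$ for every consistent $\hat A$.

By Lemma 1(b), (A.1) and (A.5),

$$r_n(\mu_L(A),A)=r_n(0,A)+o_P(n^{-2/3})$$

uniformly for $A$ near zero. With Lemmas 1(a) and 3, this shows that the $L_1$-adjusted shape is consistent and minimizes $r_n(0,A_J)$ up to $o_P(n^{-2/3})$. The proof of Theorem 1 now applies to the search set $\{0\}\times\{A_J\}$. By (4.1), $q(0,B)=q^*(B)$, so the limit in case (c) is that of the MVB-adjusted shape. □

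From here on, $P=N(0,I_p)$, all constants are absolute, and $p$ is sufficiently large. We write $\|A\|$ for the operator norm and $\|A\|_1$ for the sum of the absolute eigenvalues.

The VC dimension of ellipsoids is $O(p^2)$. By the VC maximal inequality and the bounded differences inequality, $\sup|G_n|\le Cp/\sqrt n$ with probability at least $1-e^{-p^2}$. Let $n\ge p^3$ and $\kappa=K/\sqrt p$, where $K$ is a large absolute constant. Define $r^\pm(\theta)$ by $H(\theta,r^\pm(\theta))=\frac12\pm\kappa$. On this event,

$$r^-(\theta)\le r_n(\theta)\le r^+(\theta)\tag{A.6}$$

for all $\theta$ and after every replacement of at most $2p$ observations.

**Lemma 5.** *For every $\theta=(\mu,A)$:*

(a) $|r^\pm(\theta)-\operatorname{tr}e^{-A}-\mu^te^{-A}\mu|\le Ce^{5\|A\|}(1+|\mu|)$.

(b) $r^-(\theta)\ge p+cp\min(\|A\|_1/p,1)^2-C$.

(c) *If $r^-(\theta)\le p+y$ with $0\le y\le p/10$, then $\|A\|\le C(1+y)$ and $|\mu|\le e^{C(1+y)}$.*

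**Proof:** Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $-A$, and put $M=\|A\|$. In an eigenbasis, the squared distance is $Q=\sum e^{t_i}(\xi_i-\mu_i)^2$ with independent standard normal $\xi_i$. Its variance $\tau^2$ lies between $2e^{-2M}(p+|\mu|^2)$ and $4e^{2M}(p+|\mu|^2)$. The centered summands have third absolute moments adding up to at most $Ce^{3M}(p+|\mu|^3)$. The Berry–Esseen error is therefore at most

$$\varepsilon=Ce^{3M}(p+|\mu|^3)/\tau^3.$$

We obtain $|r^\pm-\mathbb EQ|\le C\tau(\varepsilon+\kappa)$, from the normal approximation if $\varepsilon+\kappa\le\frac14$ and from Chebyshev's inequality otherwise. This proves (a).

By Anderson's inequality, $r^-(\mu,A)\ge r^-(0,A)=:\psi(t)$. The variable $\log\xi_i^2$ has a log-concave density. By Prékopa's theorem, $\Pr(\sum e^{t_i}\xi_i^2\le r)$ is a log-concave symmetric function of $t$. Hence $\psi(t)\ge\psi(t')$ whenever $t$ majorizes $t'$, a classical comparison for weighted chi-squared sums (see Okamoto 1960 for $t'=0$). If also $\max|t_i'|\le1$, part (a) gives

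$$r^-(\theta)\ge\sum e^{t_i'}-C.\tag{A.7}$$

The partial sums $s_j=t_1+\dots+t_j$ are concave in $j$, vanish at $0$ and $p$, and have maximum $\|A\|_1/2$. Thus $s_j\ge\|A\|_1\min(j,p-j)/(2p)$. Put $u=\min(\|A\|_1/(2p),1)$. Then $t$ majorizes the vector with $\lfloor p/2\rfloor$ entries $u$, as many entries $-u$, and one zero if $p$ is odd. Inserting this vector in (A.7) gives (b).

For (c), put $l=\lfloor\min(M,p)/2\rfloor$. If $t_1=M$, concavity gives $s_l\ge l$. So $t$ majorizes the vector with $l$ entries $1$ and $p-l$ entries $-l/(p-l)$. If $t_p=-M$, then $t$ majorizes the negative of that vector. In both cases (A.7) gives $r^-(\theta)\ge p+l/e-C$. Since $y\le p/10$, this forces $M\le C(1+y)$.

Finally, (a) and $\operatorname{tr}e^{-A}\ge p$ give $e^{-M}|\mu|^2\le y+Ce^{5M}(1+|\mu|)$, which yields the bound on $|\mu|$. □

**Lemma 6.** *For a fixed subset $J$ and $0<\ell\le1$, we have $\Pr(\|A_J\|_1\le p\ell)\le(C\ell)^{D^*}$.*

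**Proof:** The matrix $pC_J$ is Wishart with $p$ degrees of freedom. Its eigenvalues have density proportional to $\prod\lambda_i^{-1/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Put $\lambda_i=se^{a_i}$ with $\sum a_i=0$, and integrate out $s$. In the coordinates $a_1,\dots,a_{p-1}$, the eigenvalues of $A_J$ then have density proportional to

$$\chi(a)=\Big(\frac1p\sum e^{a_i}\Big)^{-p^2/2}\prod_{i<j}2\sinh\frac{|a_i-a_j|}2 .$$

Suppose that $\sum|a_i|\le p\ell$. The first factor is at most one, and the average of the $|a_i-a_j|$ is at most $2\ell$. The inequality $2\sinh(x/2)\le xe^{x/2}$ and the arithmetic-geometric mean inequality give $\chi(a)\le(2e\ell)^{p(p-1)/2}$. The region has volume at most $(2p\ell)^{p-1}/(p-1)!\le(2e\ell)^{p-1}$. So the integral of $\chi$ over it is at most $(2e\ell)^{D^*}$.

To bound the normalizing constant, let each $a_i$ with $i<p$ vary within $1/(4p^2)$ of $(i-(p+1)/2)/p$. Then all $|a_i|\le1$ and $|a_i-a_j|\ge|i-j|/(2p)$. Since

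$$\prod_{i<j}\frac{j-i}p=\prod_{j=1}^{p-1}\frac{j!}{p^j}\ge e^{-p^2},$$

we obtain $\int\chi\ge C^{-p^2}$. The lemma follows because $p^2\le2D^*$. □

**Lemma 7.** *Let $0<\sigma\le c$. A normal sample of size at least $C^p\sigma^{-(p+4)/2}$ contains, with probability at least $1-3e^{-p}$, a subset $J$ with $|\mu_J|\le C\sigma$ and $\|A_J\|\le C\sigma$.*

**Proof:** We use the second moment method for a planted model. Let $O$ be a uniformly distributed orthogonal matrix, and put $y_i=Ov_i+\sigma\xi_i$ with independent standard normal vectors $\xi_1,\dots,\xi_{p+1}$. With probability at least $1-2e^{-p}$, the mean of the $\xi_i$ has norm at most 3 and the matrix with columns $\xi_i$ has norm at most $5\sqrt p$. The simplex $(y_i)$ then has the required properties.

Divide the sample, or part of it, into $p+1$ groups of size $m$. Replace one uniformly chosen observation of group $i$ by $y_i$. We show that this hardly changes the distribution of the sample.

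Let $\Lambda$ be the likelihood ratio of the modified to the original sample. For $I\subset\{1,\dots,p+1\}$, let $\Lambda_I$ be the likelihood ratio of $(y_i)_{i\in I}$ to independent standard normal vectors. Sorting two independent choices of positions by their overlap gives, under the original distribution,

$$\mathbb E\Lambda^2\le\sum_Im^{-|I|}\,\mathbb E\Lambda_I^2.\tag{A.8}$$

Write $\phi_\sigma$ for the density of $N(0,\sigma^2I_p)$. For $|a|^2,|b|^2\le p$ and $\sigma\le1$, Gaussian integration gives

$$\int\frac{\phi_\sigma(x-a)\phi_\sigma(x-b)}{\phi_1(x)}\,dx\le(e/\sigma)^pe^{-|a-b|^2/(4\sigma^2)}.$$

Hence, for $|I|=j\ge1$,

$$\mathbb E\Lambda_I^2\le(e/\sigma)^{jp}\,\mathbb E\exp\Big(-\sum_{i\in I}\frac{|Ov_i-v_i|^2}{4\sigma^2}\Big).$$

The Gram matrix of $(v_i)_{i\in I}$ has the eigenvalue $p$ with multiplicity $j-1$, and the further eigenvalue $p(1-j/(p+1))$. Put $l=j$ if $j\le(p+1)/2$, and $l=j-1$ otherwise. For some orthonormal vectors $e_1,\dots,e_l$, the last expectation is therefore at most

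$$\mathbb E\exp\Big(-\beta\sum_{i\le l}|Oe_i-e_i|^2\Big),\qquad\beta=\frac p{8\sigma^2}.$$

Given $Oe_1,\dots,Oe_{i-1}$, the vector $Oe_i$ is uniform on a unit sphere of dimension $p-i$. The points of this sphere within $\varepsilon$ of $e_i$ lie in a cap of chordal radius $2\varepsilon$, so they have probability at most $(2\varepsilon)^{p-i}$. Integrating, the conditional expectation of the $i$th factor is at most

$$(4/\beta)^{(p-i)/2}\,\Gamma\big(1+\tfrac{p-i}2\big)\le(4p/\beta)^{(p-i)/2}\le6^p\sigma^{p-i}.$$

It follows that

$$\mathbb E\Lambda_I^2\le(6e)^{jp}\sigma^{-(j-l)p-l(l+1)/2}\le M^j,\qquad M=(6e)^p\sigma^{-(p+4)/2}.$$

By (A.8), $\mathbb E\Lambda^2\le(1+M/m)^{p+1}$. The assumed sample size allows $m\ge Me^{3p}$. The total variation distance between the two distributions is then at most $\frac12(\mathbb E\Lambda^2-1)^{1/2}\le e^{-p}$. So the original sample also contains a suitable subset, with the stated probability. □

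**Proof of Theorem 3, part (a):** We work on the event (A.6) throughout. By Lemma 5(a),

$$r^-(\hat\theta_{\rm MVE})\le r_n(\hat\theta_{\rm MVE})\le r_n(0)\le p+C.$$

Now apply Lemma 5(c), noting that the axis ratio is at most $e^{\|A\|}$. □

**Proof of Theorem 3, part (b):** Apply Lemma 6 and a union bound over at most $n^{p+1}$ subsets. Since $(p+1)/D^*\le2/(p-1)$, all subsets of the clean sample satisfy

$$\|A_J\|_1\ge cp\,n^{-2/(p-1)}$$

with probability at least $1-2^{-D^*}$. The assumption $\Delta\ge C$ implies $n\le p^{p/4}$, and hence $n^{-4/(p-1)}\ge\frac12n^{-4/p}$. By Lemma 5(b) and (A.6), there is an absolute constant $c_1\le1$ such that

$$r_n(\mu,A_J)\ge p+c_1\Delta\quad\text{for every clean subset }J\text{ and every }\mu.\tag{A.9}$$

Put $L=\exp(c_1\Delta/16)$. Let $\theta_1=(\mu_1,A_1)$ be given by

$$\mu_1=Le_1,\qquad S_1=e^{A_1}=L^{-2/p}\operatorname{diag}(L^2,1,\dots,1),$$

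where $e_1$ is the first coordinate vector. Both $|\mu_1|$ and the axis ratio equal $L$. For $L^2\ge2$, the squared distance of a point $x$ under $\theta_1$ is at most $L^{2/p}(2+|x|^2)$. Since $\Delta\le p$, Lemma 5(a) at $\theta=0$ gives

$$r_n(\theta_1)\le L^{2/p}(p+C)\le p+C+c_1\Delta/2<p+c_1\Delta\le2p,\tag{A.10}$$

provided that $\Delta$ exceeds a large absolute constant.

For the plain estimator, insert the outliers $\mu_1+sS_1^{1/2}v_i$ for $i=1,\dots,p+1$. Their subset has estimate $\theta_1$ for every $s$, and it beats every clean subset by (A.9) and (A.10).

We exclude mixed subsets by taking $s$ large. The set $\{\theta:r^-(\theta)\le2p\}$ is bounded and does not depend on $s$. It thus suffices to show that $|\theta_J|\to\infty$ as $s\to\infty$ for each mixed subset. All edges of a simplex have equal length in its own metric, so its axis ratio is at least the ratio of its longest to its shortest edge. This ratio diverges if the subset has at least two clean points. If it has exactly one clean point, then $|\mu_J|\to\infty$. Hence the algorithm returns $\theta_1$ for large $s$.

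For the MVB-adjusted estimator, insert $se_1+S_1^{1/2}v_i$ instead. This subset has shape $A_1$, and its adjusted objective is at most $r_n(\theta_1)$. Every mixed subset contains two points from the same group and two from different groups, so its axis ratio diverges. Hence the selected shape is $A_1$ for large $s$. □

**Proof of Theorem 3, part (c):** Split the sample into $2p+1$ blocks of size at least $\lfloor n/(2p+1)\rfloor$. Lemma 7 applies to each block with $\sigma=C_1n^{-2/(p+4)}$, where $C_1$ is a sufficiently large absolute constant. The assumption $n\ge C^p$ makes $\sigma$ as small as we need. With probability at least $1-3(2p+1)e^{-p}$, each block contains a subset as in that lemma.

One of these subsets survives any replacement of $2p$ observations. It satisfies $\operatorname{tr}e^{-A_J}\le p+Cp\sigma^2$. By Lemma 5(a), both algorithms therefore reach an objective of at most $p+y$, where $y=C(1+p\sigma^2)\le p/10$.

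Furthermore $p\sigma^2\le C(1+\Delta)$. Indeed, for $n\le p^p$ the ratio $n^{4/p}/n^{4/(p+4)}$ is bounded, and for $n>p^p$ we have $pn^{-4/(p+4)}\le1$. Lemma 5(c) gives the result. □

**Proof of Theorem 3, part (d):** For $n\le e^{cp}$ with $c$ small, we have $\Delta\ge p/2$ and so $L\ge e^{c_1p/32}$. By Gaussian tail bounds, with probability at least $1-e^{-p}$ two further properties hold. All clean points satisfy $|x_{i1}|\le2\sqrt p$, and any two of them are at distance at least 2 in their last $p-1$ coordinates.

Use the outliers of part (b) for the plain estimator, and add two outliers at $s^2e_1$. A subset containing one of these is singular or has a diverging axis ratio. So the selected shape is still $A_1$ for large $s$.

The adjustment computes the $L_1$ estimate $b$ of the points $y_i=(x_{i1}/L,x_{i2},\dots,x_{ip})$. It stays bounded as $s\to\infty$, because the $L_1$ estimator has a 50% breakdown point (Lopuhaä and Rousseeuw 1991). The unit vectors from $b$ towards the first $p+1$ outliers have a sum tending to zero. Those towards the last two have a sum tending to $2e_1$. The first coordinate of the subgradient equation therefore reads

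$$\sum_{\text{clean }i}\frac{b_1-y_{i1}}{|b-y_i|}=2+o(1),$$

where a term with $y_i=b$ stands for a number in $[-1,1]$.

At most one clean point is at distance less than 1 from $b$, and it contributes at most 1. Each of the others contributes at most $|b_1|+2\sqrt p/L$. For large $s$, the location bias in the original coordinates is thus at least

$$L|b_1|\ge\frac L{2n}-2\sqrt p.$$

This exceeds $e^{cp}$ when $c$ is small enough. The exceptional probabilities in parts (a)–(d) add up to less than $e^{-p/2}$ for large $p$. □
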